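\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Cin}{\mathbf{C}_\mathrm{in}}
\newcommand{\Cout}{\mathbf{C}_\mathrm{out}}
\newcommand{\Csum}{C_\mathrm{sum}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Why Is the Average-Error Sum-Capacity Continuous?\\
A Short Proof for the Discrete Two-User MAC\\ with a Cooperation Facilitator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cooperation facilitator (CF) is a node that helps the encoders of a
multiple access channel coordinate their transmissions over rate-limited
links. For the two-user discrete memoryless channel with a CF that sees both
messages, Noorzad, Effros, and Langberg proved that the average-error
sum-capacity is continuous in the capacities of the CF output links. This
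work gives a short proof of their theorem by operating directly on codes. A
single extremal choice of subcodebooks handles the point where both output
capacities are zero, and random binning handles the points where only one is
zero. The proof needs no auxiliary random variable, multi-letter formula, or
coding theorem for the CF. In the same model, with one round of cooperation,
the method also gives joint continuity in all four link capacities, which
those authors left open, and bounds the sum-capacity gain by a constant times
the square root of the total output capacity.
\end{abstract}

\section{Introduction} \label{sec:intro}

Encoders that share a channel can often communicate faster if they coordinate.
In the cooperation facilitator (CF) model \cite{kUserMAC,reliability}, each
encoder of a multiple access channel (MAC) describes its message to a helper
node and receives a short reply before choosing its codeword. Very short
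replies can be valuable. For some channels, the average-error sum-capacity has
infinite slope at reply rate zero \cite{kUserMAC}, and for some channels, the
maximal-error sum-capacity jumps there \cite{reliability}.

Noorzad, Effros, and Langberg \cite{NEL} show that no such jump occurs under
average error on a two-user discrete MAC. Their main theorem says that if the
CF sees both messages, then the sum-capacity is continuous on the whole closed
quadrant of reply rates. We give a simpler proof of this theorem.

Time-sharing settles the interior of the quadrant, so the work lies at the
origin and on the two axes. At the origin, we choose the product of
subcodebooks that contains the most reliable codeword pairs relative to a
power of its size. Maximality forces the two inputs to be almost independent
at every time, and the usual weak converse applies. On the axes, we show that
the CF can stop replying to one encoder if it may instead choose among several
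codewords for the other. This second argument does not depend on the CF seeing
the messages in full. It therefore also resolves the case of limited CF
inputs, which is left open in \cite{NEL} and in the extended version
\cite{NLE}.

Both arguments build on earlier ideas. Restricting a MAC code until its inputs
are nearly independent is the ``wringing'' method of Dueck \cite{Dueck} and
Ahlswede \cite{Ahlswede}; the proofs in \cite{NEL,NLE} use Dueck's version.
The closest precedent for our argument is due to Kosut \cite{Kosut}. Up to a
change of parameter, our inequality (\ref{eq:wrung}) is the one that defines
his wringing dependence, and our selection step is a finite counting form of
his wringing lemma. Our square-root bound is likewise an analogue of his
second-order converse. Maximizing a trade-off between density and size is a
familiar device in extremal combinatorics, and product subcodes also appear in
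the recent second-order converse of Yavas and Tan \cite{YavasTan}.

Letting the CF select a reliable entry from a block of permuted messages is an
idea from \cite{reliability}, which follows Willems \cite{Willems} and uses it
to reduce the maximal error. We combine it with the standard step of fixing
the value carried by a link; see, for example, Kosut and Kliewer
\cite[Lemma 6]{KosutKliewer}. On its own, that step may leave an exponentially
small probability of success, so that drawing a conclusion requires an
exponentially strong converse. Here the CF's choice makes the error vanish
again, and no strong converse is needed.

\section{The Cooperation Facilitator Model} \label{sec:model}

We use the one-round model of \cite{NEL}. A discrete MAC is a memoryless
channel $W(y|x)$ with finite input alphabet $\X\coloneqq\X_1\times\X_2$ and
finite output alphabet $\mathcal{Y}$. For a distribution $p$ on $\X$, let
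$p_Y$ be the resulting output distribution and $I(p)$ the resulting value of
$I(X_1,X_2;Y)$. We write $\log$ for the base 2 logarithm and $[M]$ for
$\{1,\dots,M\}$.

The links into and out of the CF have capacities
$\Cin=(C_\mathrm{in}^1,C_\mathrm{in}^2)$ and
$\Cout=(C_\mathrm{out}^1,C_\mathrm{out}^2)$. At blocklength $n$, set
$J_i\coloneqq\lfloor 2^{nC_\mathrm{in}^i}\rfloor$ and
$K_i\coloneqq\lfloor 2^{nC_\mathrm{out}^i}\rfloor$. A code with $M_1$ and
$M_2$ messages consists of mappings
\begin{equation*}
  \varphi_i\colon[M_i]\to[J_i],\qquad
  \psi_i\colon[J_1]\times[J_2]\to[K_i],\qquad
  f_i\colon[M_i]\times[K_i]\to\X_i^n
\end{equation*}
for $i\in\{1,2\}$, and a decoder $g\colon\mathcal{Y}^n\to[M_1]\times[M_2]$.
Encoder $i$ sends $\varphi_i(w_i)$ to the CF, receives
$z_i=\psi_i(\varphi_1(w_1),\varphi_2(w_2))$, and transmits $f_i(w_i,z_i)$. Let
$\lambda(w_1,w_2)$ be the error probability when the messages are
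$(w_1,w_2)$, and let $P_e$ be its mean over all message pairs.

A pair $(R_1,R_2)$ is achievable if there are codes with
$M_i=\lfloor 2^{nR_i}\rfloor$ and $P_e\to 0$ as $n\to\infty$. The
average-error sum-capacity $\Csum(\Cin,\Cout)$ is the supremum of $R_1+R_2$
over achievable pairs. It is nondecreasing in each link capacity. Deleting the
worst messages of an encoder does not increase $P_e$. Hence to show that
$\Csum\geq R_1+R_2$, for any real $R_1$ and $R_2$, it is enough to find codes
with $M_i\geq 2^{nR_i-o(n)}$ and $P_e\to0$.

By Fano's inequality, $\Csum\leq\max_p I(p)\leq\log|\X|$. Let $\Cin^*$ be a
pair of input capacities large enough to carry both messages at all achievable
rates; any two numbers above $\max_pI(p)$ will do. When $\Cin=\Cin^*$, we take
$\varphi_1$ and $\varphi_2$ to be identity maps without loss of generality.

\section{Prior Results on the Sum-Capacity} \label{sec:prior}

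The only coding theorem that our proofs use is the classical one of Ahlswede
and Liao \cite[Section 15.3]{CoverThomas}. It states that the sum-capacity
without cooperation is
\begin{equation} \label{eq:classical}
  \Csum(\Cin,\mathbf{0})=C_0\coloneqq\max_{q}I(q),
\end{equation}
where $q$ ranges over the product distributions on $\X_1\times\X_2$.

We quote the next result only for comparison. Let $\mathcal{C}^*$ be the class
of discrete MACs for which some maximizer $q$ in (\ref{eq:classical}) and some
$p$ supported within the support of $q$ satisfy $I(p)+D(p_Y\|q_Y)>C_0$.

\begin{thm}[{\cite[Theorem IV.1]{NLE}}] \label{thm:lower}
For a MAC in $\mathcal{C}^*$ and $\Cin,\mathbf{v}\in\mathbb{R}^2_{>0}$, there
is a $\kappa>0$ such that $\Csum(\Cin,h\mathbf{v})\geq C_0+\kappa\sqrt{h}$ for
all sufficiently small $h>0$.
\end{thm}

\section{Continuity of the Average-Error Sum-Capacity} \label{sec:results}

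Our primary goal is a short proof of the main theorem of \cite{NEL}.

\begin{thm}[{\cite[Theorem 3]{NEL}}] \label{thm:main}
For every discrete MAC, $\Cout\mapsto\Csum(\Cin^*,\Cout)$ is continuous on
$\mathbb{R}^2_{\geq0}$.
\end{thm}

The proof in \cite{NEL,NLE} bounds $\Csum$ on both sides in terms of a
multi-letter function with an auxiliary random variable. It imports the lower
bound from the CF coding theorem of \cite{kUserMAC}. It then analyzes that
function through superadditivity, concavity, Dueck's iterative lemma, a
cardinality bound, and Pinsker's inequality. The proof below uses none of
these steps. It consists of Section \ref{sec:full} and Subsections
\ref{sub:scale}--\ref{sub:transfer}.

The method gives two further results, neither of which is needed for Theorem
\ref{thm:main}. The first removes the assumption on the input links. In
\cite[Theorem 6]{NEL}, this statement is shown to be equivalent to two limit
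relations on the axes, which are not proved there.

\begin{thm} \label{thm:joint}
For every discrete MAC, $(\Cin,\Cout)\mapsto\Csum(\Cin,\Cout)$ is continuous
on $\mathbb{R}^2_{\geq0}\times\mathbb{R}^2_{\geq0}$.
\end{thm}

The second shows that the order $\sqrt{h}$ in Theorem \ref{thm:lower} is exact.

\begin{prop} \label{prop:sqrt}
For every discrete MAC and all $\Cin,\Cout\in\mathbb{R}^2_{\geq0}$,
\begin{equation*}
  \Csum(\Cin,\Cout)\leq C_0
  +4\sqrt{|\X_1||\X_2|\,(C_\mathrm{out}^1+C_\mathrm{out}^2)}.
\end{equation*}
\end{prop}

\section{Continuity of Sum-Capacity: A CF That Sees Both Messages}
\label{sec:full}

We use three lemmas, whose proofs are in Section \ref{sec:proofs}. The first
is time-sharing with an idle code.

\begin{lem}[Scaling] \label{lem:scale}
For all $\Cin$, $\Cout$, and $\theta\in(0,1)$,
\begin{equation*}
  \Csum(\Cin,\theta\Cout)\geq\theta\,\Csum(\Cin,\Cout).
\end{equation*}
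\end{lem}

The second treats the origin. For $\epsilon\in(0,1)$, define
\begin{equation*}
  \tau(\epsilon)\coloneqq\sup\big\{I(p):
  p\leq q^{1-\epsilon}\text{ pointwise for some product distribution }q\big\}.
\end{equation*}

\begin{lem}[Single-Letter Bound] \label{lem:origin}
For all $\Cin$, $\Cout$, and $\epsilon\in(0,1)$,
\begin{equation} \label{eq:origin}
  \Csum(\Cin,\Cout)\leq\tau(\epsilon)
  +\frac{C_\mathrm{out}^1+C_\mathrm{out}^2}{\epsilon}.
\end{equation}
Moreover, $\tau(\epsilon)\to C_0$ as $\epsilon\to0$.
\end{lem}

The third treats the axes.

\begin{lem}[Removing an Output Link] \label{lem:transfer}
Let $\Cin=\Cin^*$. For all $a,b\geq0$,
\begin{equation} \label{eq:transfer}
  \Csum\big(\Cin,(a,b)\big)\leq\Csum\big(\Cin,(a+2b,0)\big)+2b.
\end{equation}
The same holds with the encoders interchanged.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $F(\mathbf{c})\coloneqq\Csum(\Cin^*,\mathbf{c})$. Let
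$\mathbf{c}_k=(a_k,b_k)$ converge to $\mathbf{c}=(a,b)$, and fix
$\theta\in(0,1)$. For large $k$ we have $\mathbf{c}_k\geq\theta\mathbf{c}$
componentwise, so $F(\mathbf{c}_k)\geq\theta F(\mathbf{c})$ by Lemma
\ref{lem:scale}. For an upper bound, there are three cases up to symmetry.
\begin{itemize}
\item If $a,b>0$, then $\theta\mathbf{c}_k\leq\mathbf{c}$ for large $k$, and
Lemma \ref{lem:scale} gives $F(\mathbf{c}_k)\leq F(\mathbf{c})/\theta$.
\item If $a>0$ and $b=0$, then $\theta(a_k+2b_k)\leq a$ for large $k$, and
Lemmas \ref{lem:transfer} and \ref{lem:scale} give
$F(\mathbf{c}_k)\leq F(\mathbf{c})/\theta+2b_k$.
\item If $\mathbf{c}=\mathbf{0}$, then Lemma \ref{lem:origin} gives
$\limsup_k F(\mathbf{c}_k)\leq\tau(\epsilon)$ for every $\epsilon$, and
$\tau(\epsilon)\to C_0=F(\mathbf{0})$.
\end{itemize}
Letting $k\to\infty$ and then $\theta\to1$ shows that
$F(\mathbf{c}_k)\to F(\mathbf{c})$.
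\end{proof}

\section{Continuity of Sum-Capacity: Limited Input Links}
\label{sec:arbitrary}

Among the three lemmas, only Lemma \ref{lem:transfer} assumes that the CF sees
the messages. To drop this assumption, we arrange for the CF to see one
coordinate of the first message, and we bin only that coordinate. Call a code
\emph{split} if the message set of encoder 1 is a product $[N]\times[m]$, with
$N\leq J_1$ and $\varphi_1(v,u)=v$.

\begin{lem}[Splitting] \label{lem:split}
Every code gives rise to a split code with the same blocklength, links, and
$M_2$, with at least $M_1/4$ messages for encoder 1, and with average error at
most $4P_e$.
\end{lem}

Split codes lead to the following two bounds.

\begin{lem}[Removing an Output Link, Arbitrary $\Cin$] \label{lem:general}
The conclusion of Lemma \ref{lem:transfer} holds for every
$\Cin\in\mathbb{R}^2_{\geq0}$.
\end{lem}

\begin{lem}[Dependence on $\Cin$] \label{lem:lipschitz}
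For all $\Cin$, $\tilde{\mathbf{C}}_\mathrm{in}$, and $\Cout$,
\begin{equation*}
  \big|\Csum(\Cin,\Cout)-\Csum(\tilde{\mathbf{C}}_\mathrm{in},\Cout)\big|
  \leq\|\Cin-\tilde{\mathbf{C}}_\mathrm{in}\|_1.
\end{equation*}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
With Lemma \ref{lem:general} in place of Lemma \ref{lem:transfer}, the proof
of Theorem \ref{thm:main} gives continuity in $\Cout$ for each fixed $\Cin$.
The bound in Lemma \ref{lem:lipschitz} is uniform in $\Cout$, so joint
continuity follows from the triangle inequality.
\end{proof}

\section{Proofs} \label{sec:proofs}

The first three subsections complete the proof of Theorem \ref{thm:main}. The
others concern the two further results.

\subsection{Proof of Lemma \ref{lem:scale} (Scaling)} \label{sub:scale}

Take a code of blocklength $\lfloor\theta n\rfloor$ and pad its codewords to
length $n$ with fixed symbols. The padded code fits output links of capacities
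$\theta\Cout$, its error is unchanged, and its rates are asymptotically
$\theta$ times the original ones.

\subsection{Proof of Lemma \ref{lem:origin} (Single-Letter Bound)}
\label{sub:origin}

Consider a code with $P_e<1/4$. Put $M\coloneqq M_1M_2$ and
$\delta\coloneqq C_\mathrm{out}^1+C_\mathrm{out}^2$. By Markov's inequality,
at least $M/2$ message pairs satisfy $\lambda(w_1,w_2)\leq2P_e$. Let
$S\subseteq\X_1^n\times\X_2^n$ be the set of codeword pairs transmitted for
them. Each of these message pairs is decoded correctly with probability above
$1/2$, so no two share a codeword pair. Thus $|S|\geq M/2$.

Choose nonempty sets $A\subseteq\X_1^n$ and $B\subseteq\X_2^n$ that maximize
\begin{equation*}
  \rho(A,B)\coloneqq\frac{|S\cap(A\times B)|}{(|A||B|)^{1-\epsilon}},
\end{equation*}
and let $T\coloneqq S\cap(A\times B)$. We use maximality twice.

First, compare $(A,B)$ with the two full codebooks. Their product contains $S$
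and has at most $M_1K_1M_2K_2\leq M2^{n\delta}$ elements. Since
$|T|\leq|A||B|$,
\begin{equation} \label{eq:large}
  |T|^\epsilon\geq\rho(A,B)\geq\frac{M/2}{(M2^{n\delta})^{1-\epsilon}}
  \geq M^\epsilon\,2^{-n\delta-1}.
\end{equation}

Second, for $t\in[n]$, let $p_t$ and $q_t$ be the distributions of the $t$th
symbol pair of a uniform element of $T$ and of $A\times B$, respectively. Then
$q_t$ is a product distribution. Given $x=(x_1,x_2)$ with $p_t(x)>0$, let
$A'\subseteq A$ and $B'\subseteq B$ consist of the words whose $t$th symbols
are $x_1$ and $x_2$, respectively. We have $|S\cap(A'\times B')|=p_t(x)|T|$ and
$|A'||B'|=q_t(x)|A||B|$, so the inequality $\rho(A',B')\leq\rho(A,B)$ reads
\begin{equation} \label{eq:wrung}
  p_t(x)\leq q_t(x)^{1-\epsilon}.
\end{equation}
Hence $I(p_t)\leq\tau(\epsilon)$ for every $t$.

Now send a uniform element $(X_1^n,X_2^n)$ of $T$ over the channel. The decoder
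finds the corresponding message pair, and thus the element itself, with error
probability at most $2P_e$. By Fano's inequality and memorylessness,
\begin{equation*}
  (1-2P_e)\log|T|-1\leq I(X_1^n,X_2^n;Y^n)
  \leq\sum_{t=1}^nI(p_t)\leq n\tau(\epsilon).
\end{equation*}
Together with (\ref{eq:large}), this gives
\begin{equation*}
  \log M\leq\frac{n\tau(\epsilon)+1}{1-2P_e}+\frac{n\delta+1}{\epsilon}.
\end{equation*}
Along a sequence of codes with $n\to\infty$ and $P_e\to0$, we obtain
(\ref{eq:origin}).

Finally, $\tau(\epsilon)\geq C_0$ because $q\leq q^{1-\epsilon}$. Conversely,
if $p\leq q^{1-\epsilon}$, then $p\leq(1-\epsilon)q+\epsilon$ by the weighted
arithmetic--geometric mean inequality. Therefore
$\|p-q\|_1=2\sum_x(p(x)-q(x))^+\leq2|\X|\epsilon$. Since $I$ is uniformly
continuous on the simplex, $\tau(\epsilon)\to C_0$.

\subsection{Proof of Lemma \ref{lem:transfer} (Removing an Output Link)}
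\label{sub:transfer}

We may assume that $b>0$, so that $K_2\to\infty$ with $n$. Consider a code for
output capacities $(a,b)$. For each $w_2$, let $\mu(w_2)$ be the mean of
$\lambda(w_1,w_2)$ over $w_1$. At least half of the messages $w_1$ satisfy
$\lambda(w_1,w_2)\leq2\mu(w_2)$. Let $z(w_2)$ be the most frequent value of
$\psi_2(w_1,w_2)$ among them. Then the set
\begin{equation*}
  G(w_2)\coloneqq\big\{w_1:\lambda(w_1,w_2)\leq2\mu(w_2),\
  \psi_2(w_1,w_2)=z(w_2)\big\}
\end{equation*}
has at least $M_1/(2K_2)$ elements.

Let $L\coloneqq\min\{K_2^2,M_1\}$. Order $[M_1]$ uniformly at random and cut
it into $\lfloor M_1/L\rfloor$ bins of size $L$, dropping the remainder. If
$L=M_1$, the single bin meets every $G(w_2)$. Otherwise, a given bin misses a
given $G(w_2)$ with probability at most
\begin{equation*}
  \Big(1-\frac{1}{2K_2}\Big)^{K_2^2}\leq e^{-K_2/2}.
\end{equation*}
We can therefore fix the bins so that bin $j$ misses $G(w_2)$ for at most a
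fraction $e^{-K_2/2}$ of the pairs $(j,w_2)$.

Define a new code in which the message of encoder 1 is a bin index $j$. Given
$(j,w_2)$, the CF picks an element $w_1$ of bin $j$, taking it from $G(w_2)$
if possible. It tells encoder 1 the position of $w_1$ in the bin and the value
$z_1=\psi_1(w_1,w_2)$. This reply takes at most $LK_1\leq2^{n(a+2b)}$ values.
Encoder 1 transmits $f_1(w_1,z_1)$. Encoder 2 receives nothing and transmits
$f_2(w_2,z(w_2))$. The decoder applies $g$ and replaces its estimate of $w_1$
by the index of the bin containing it, if there is one.

Whenever $w_1\in G(w_2)$, the transmitted codewords are those of the original
code for $(w_1,w_2)$, so the error probability is at most $2\mu(w_2)$. The new
average error is therefore at most $2P_e+e^{-K_2/2}$. The number of bins is at
least $M_1/(2L)\geq M_12^{-2nb-1}$. Thus a sequence of codes with vanishing
error for $(a,b)$ yields one for $(a+2b,0)$ whose sum-rate is smaller by at
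most $2b$.

\subsection{Proof of Lemma \ref{lem:split} (Splitting)}

Let $m\coloneqq\lceil M_1/(2J_1)\rceil$. Cut each fiber of $\varphi_1$ into
groups of exactly $m$ messages, dropping the remainders. This drops at most
$J_1(m-1)<M_1/2$ messages and leaves at most $M_1/m\leq2J_1$ groups. If there
are more than $J_1$ groups, keep only $J_1$ of them. The $N\leq J_1$ remaining
groups contain at least $M_1/4$ messages, so the average error over them is at
most $4P_e$. Label the $u$th message of group $v$ by $(v,u)$, and let encoder
1 send $v$ to the CF. Since $v$ determines the original value of $\varphi_1$,
the CF can reply as before.

\subsection{Proof of Lemma \ref{lem:general} (Removing an Output Link,
Arbitrary $\Cin$)}

Again assume that $b>0$. By Lemma \ref{lem:split}, we may start from a split
code. Write $s=\varphi_2(w_2)$, and let $\bar\lambda(v,s)$ be the error
probability conditioned on the CF receiving $(v,s)$. Let $\mu(s)$ be its mean
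over $v\in[N]$. When $w_2$ is uniform, $\mu(s)$ has expectation $P_e$.

As in Subsection \ref{sub:transfer}, each $s$ in the image of $\varphi_2$ has
a value $z(s)$ for which
\begin{equation*}
  G(s)\coloneqq\big\{v:\bar\lambda(v,s)\leq2\mu(s),\ \psi_2(v,s)=z(s)\big\}
\end{equation*}
has at least $N/(2K_2)$ elements. The same random choice gives
$\lfloor N/L\rfloor$ disjoint bins in $[N]$, each of size
$L\coloneqq\min\{K_2^2,N\}$, such that bin $j$ misses $G(\varphi_2(w_2))$ for
at most a fraction $e^{-K_2/2}$ of the pairs $(j,w_2)$.

The new message of encoder 1 is $(j,u)$. It sends $j$ to the CF, which is
allowed because $j\leq N\leq J_1$. Encoder 2 sends $s$ as before. The CF picks
$v$ in bin $j$, from $G(s)$ if possible, and tells encoder 1 its position and
the value $z_1=\psi_1(v,s)$. The encoders transmit $f_1((v,u),z_1)$ and
$f_2(w_2,z(s))$, and the decoder replaces its estimate of $v$ by the
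corresponding bin index.

The choice of $v$ depends only on $(j,s)$. Given $(j,s)$, the pair $(u,w_2)$
is uniform on $[m]\times\varphi_2^{-1}(s)$, exactly as it is in the split code
given $(v,s)$. So if $v\in G(s)$, the conditional error probability is at most
$\bar\lambda(v,s)\leq2\mu(s)$. The new code thus has average error at most
$2P_e+e^{-K_2/2}$. It fits output capacities $(a+2b,0)$, and encoder 1 has at
least $Nm\,2^{-2nb-1}$ messages. This proves (\ref{eq:transfer}).

\subsection{Proof of Lemma \ref{lem:lipschitz} (Dependence on $\Cin$)}

By symmetry and monotonicity, it is enough to show that lowering
$C_\mathrm{in}^1$ by $\eta\in[0,C_\mathrm{in}^1]$ lowers $\Csum$ by at most
$\eta$. Take a split code, and let
$\tilde J\coloneqq\lfloor2^{n(C_\mathrm{in}^1-\eta)}\rfloor$. Keep the
$\min\{N,\tilde J\}$ values of $v$ with the smallest conditional error
probabilities. The resulting code fits the smaller link, and its average error
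is no larger. It retains a fraction at least $\tilde J/J_1\geq2^{-n\eta-1}$ of
the messages of encoder 1.

\subsection{Proof of Proposition \ref{prop:sqrt} (Square-Root Bound)}

Let $0<\epsilon\leq1/2$, and suppose that $p\leq q^{1-\epsilon}$ for a product
distribution $q$. Then $p$ vanishes outside the support of $q$. For $x$ in
that support, put $r(x)\coloneqq\ln(1/q(x))$ and
$d(x)\coloneqq D(W(\cdot|x)\|q_Y)$. Since $q_Y(y)\geq q(x)W(y|x)$, we have
$0\leq d(x)\leq r(x)/\ln2$. Also,
\begin{equation*}
  p(x)-q(x)\leq q(x)^{1-\epsilon}\big(1-q(x)^\epsilon\big)
  \leq\epsilon\,r(x)e^{-r(x)/2}.
\end{equation*}
Now $I(q)=\sum_xq(x)d(x)$ and $I(p)=\sum_xp(x)d(x)-D(p_Y\|q_Y)$. Hence
\begin{equation*}
  I(p)-I(q)\leq\sum_x\big(p(x)-q(x)\big)d(x)
  \leq\frac{|\X|\epsilon}{\ln2}\,\max_{r\geq0}r^2e^{-r/2}
  =\frac{16|\X|\epsilon}{e^2\ln2}\leq4|\X|\epsilon.
\end{equation*}
With $\delta=C_\mathrm{out}^1+C_\mathrm{out}^2$, Lemma \ref{lem:origin} gives
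$\Csum\leq C_0+4|\X|\epsilon+\delta/\epsilon$. For $0<\delta\leq|\X|$, the
choice $\epsilon=\sqrt{\delta/(4|\X|)}$ proves the claim. For $\delta=0$ the
claim follows from (\ref{eq:classical}), and for $\delta>|\X|$ it follows from
$\Csum\leq\log|\X|$.

\section{Summary}

For a two-user discrete MAC with a CF that sees both messages, continuity of
the average-error sum-capacity follows from three operations on a code:
padding it, restricting it to an extremal product of subcodebooks, and binning
the messages of one encoder. In the same one-round model, splitting one message
extends the argument to arbitrary input links and gives joint continuity in
all four link capacities. The extremal restriction also bounds the gain from
cooperation by a constant times the square root of the total CF output
capacity.

\end{document}
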